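# Causal Effects Under Interference Before The Network Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

When the network that transmits interference is unknown, a natural strategy is to learn it from independent blocks of units and then estimate causal effects on the learned graph. We ask how many blocks are needed for the effect alone. We consider $n$ blocks of $m$ units that share one homogeneous network, in which each outcome depends on $d$ other units. We determine the local minimax error for the population average overall effect, up to factors polynomial in $n+\log m$. It is attained by a pseudolikelihood that averages over neighborhoods instead of selecting them. Consistent estimation has a sharp threshold at $n=\alpha_{\rm eff}\log m$, for an explicit $\alpha_{\rm eff}\le (d-1)/I$, where $I$ is the information that neighbors carry about an outcome. Recovering any positive fraction of the ties requires $(d/I)\log m$ blocks in the worst case. Between the two thresholds, the effect is estimated at a polynomial rate in $m$, whose exponent we compute.

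## 1 INTRODUCTION

A treatment given to one person often changes the outcomes of others, and the ties that carry this influence are often unrecorded. Bhattacharya, Malinsky and Shpitser [4] proposed to treat this as a model selection problem. They observe independent blocks of units with a common unknown network, select a chain graph by a pseudolikelihood score, and estimate the *population average overall effect* (PAOE) on the selected graph. Their guarantees hold as the number of blocks grows with the block size fixed. Large blocks make the network harder to learn, but they also supply more outcomes. It is therefore unclear whether the effect is as hard to learn as the network.

Other work on unknown networks estimates direct effects [15], or obtains total effects from baseline measurements [20] or from rollouts that vary the treated fraction [6]. Recent minimax theory for network experiments is design-based [11, 12]. Here every block has the same assignment law, which the analyst neither chooses nor needs to know.

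The closest results concern *broken samples*, in which responses have been separated from their predictors. Following Bai and Hsing [1], Jiao, Wu and Xu [10] characterize when dependence with a known joint law can be detected, in terms of $\chi^2$-information and maximal correlation. Gong, Wu and Xu [8] show that the coefficients of a shuffled Gaussian regression can be estimated when the matching cannot. In low dimensions they locate that threshold up to constants. In these problems each response has one hidden partner. With several partners, a candidate neighborhood can be partly correct, and each order of interaction has its own sample complexity.

We make two contributions. For causal inference, we give an estimator of the PAOE that needs no network, together with a matching lower bound. For inference under hidden correspondence, we obtain the exact error exponent and the sharp consistency threshold, for an unknown law and any fixed number of partners. To our knowledge both results are new.

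## 2 MOTIVATING EXAMPLE AND BACKGROUND ASSUMPTIONS

Consider the needle distribution program discussed in [4]. Suppose that each person is exposed to two unknown others, and that clean needles reach each person with probability $1/2$. Let the risk of infection be $0.8$, $0.5$ or $0.2$ when zero, one or two of those contacts are treated. The analyst does not know these risks, and wants the effect of expanding the program.

We will see that about $20.75\log m$ blocks are needed, in the worst case, to find any positive fraction of the contacts. The effect can be estimated consistently once the number of blocks exceeds about $6.04\log m$, and not before.

We work in a submodel of the chain graphs of [4]. Ties run from the covariates and treatment of one unit to the outcome of another, and there are no undirected edges between variables. Ties are homogeneous, the degree is known, and all variables are discrete. Ties need not be reciprocated. Our upper bounds cover every undirected regular network, while our minimax lower bounds use networks with one-way ties.

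## 3 PRELIMINARIES

### 3.1 The Network Model and the Overall Effect

Each unit $i\in[m]$ has a set ${\rm nb}(i)\subseteq[m]\setminus\{i\}$ of $d\ge1$ neighbors. A network is *admissible* if no unit lies in more than $\log m$ of these sets.

In block $b\in[n]$, unit $i$ has a covariate and a binary treatment, $X_i^b=(L_i^b,A_i^b)$. These pairs are iid across units and blocks. Their law $P$ is unknown and gives mass at least $\epsilon>0$ to each point of a finite set. Given all the $X_i^b$, the binary outcomes are independent, with

$$\Pr(Y_i^b=y\mid X)=W(y\mid X_i^b,X^b_{{\rm nb}(i)}).$$

The kernel $W(y\mid x_0,x_1,\dots,x_d)$ is symmetric in $x_1,\dots,x_d$ and takes values in $[\epsilon,1-\epsilon]$. We write $\mathcal W$ for the set of such kernels, and $X_i,Y_i$ for the data of unit $i$ across blocks.

Fix two assignment probabilities $\pi_1\ne\pi_2$. By the g-formula, the PAOE is

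$$\tau=\mathbb E_{\pi_1}W(1\mid X_0,\dots,X_d)-\mathbb E_{\pi_2}W(1\mid X_0,\dots,X_d).$$

Under $\mathbb E_\pi$, covariates keep their law and treatments are independent Bernoulli$(\pi)$.

Let $W_k(y\mid x_0,\dots,x_k)$ be $W$ with its last $d-k$ arguments averaged under $P$. Thus $W_0$ determines direct effects, $W_1$ determines the spillover from a single neighbor, and $W_d=W$. For $S\subseteq[d]$, $W_S$ means $W_{|S|}(y\mid x_0,x_S)$. Let $P_W$ be the joint law of one outcome and its $d+1$ inputs, with expectation $\mathbb E_W$. Define

$$I_k=\mathbb E_W\log\frac{W_k}{W_0},\qquad I=I_d,\qquad \chi_k=\mathbb E_W\frac{W_k}{W_0}.$$

Interference is present exactly when $I>0$.

Constants $c,C$ depend only on $d,\epsilon,\pi_1,\pi_2$, and $m$ is assumed larger than such a constant. Put $\Lambda=n+\log m$. We write $a\lesssim b$ for $a\le\Lambda^Cb$, and $\|\cdot\|$ for the supremum norm.

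### 3.2 Effective Sample Sizes

A *record* $(y,x_0,\dots,x_d)$ consists of $n$ independent draws from $P_W$, indexed by $b$. For $S\subseteq[d]$ put

$$w_S=\prod_{b=1}^nW_{|S|}(y^b\mid x_0^b,x_S^b),\qquad u_S=m^{-|S|}w_S,\qquad v_S=\sum_{T\subseteq S}u_T.$$

The *effective sample sizes* are

$$N_k=m\,\mathbb E_W\!\left[\frac{u_{[k]}}{v_{[k]}}\right],\qquad N_k^*=\max_{k\le l\le d}N_l.\tag{1}$$

Informally, $u_S$ is the likelihood carried by candidate neighborhoods that agree with the true one exactly on $S$. Then $N_d/m$ is the share carried by the truth.

We have $N_k\le m=N_0$. If $n\le\log m/\log(1/\epsilon)$, then $u_S\le u_\emptyset$ for all $S$, so

$$2^{-k}m^{1-k}\chi_k^n\le N_k\le m^{1-k}\chi_k^n.\tag{2}$$

In this range, each additional block multiplies the effective sample size.

## 4 EFFECT ESTIMATION FOR UNKNOWN NETWORKS

### 4.1 The Averaged Pseudolikelihood

For $y\in\{0,1\}^n$, define

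$$M_i^W(y)=\binom{m-1}{d}^{-1}\sum_{J\subseteq[m]\setminus\{i\},\,|J|=d}\ \prod_{b=1}^nW(y^b\mid X_i^b,X_J^b).$$

We score a kernel by $\prod_iM_i^W(Y_i)$. A mixture pseudolikelihood in the same spirit was used for partially shuffled regression in [17].

> **Algorithm 1** AVERAGED PSEUDOLIKELIHOOD$(\mathcal M,\text{data})$, for a model $\mathcal M\subseteq\mathcal W$
>
> 1. Fix a $1/(mn)$-net $\Gamma\subseteq\mathcal M$ with at most $(mn)^C$ points.
> 2. Set $\hat W\leftarrow\arg\max_{W'\in\Gamma}\prod_iM_i^{W'}(Y_i)$.
> 3. Return $\hat W$, and the PAOE $\hat\tau$ computed from $\hat W$ and the empirical law of $L$.

The running time is polynomial in $m$ and $n$. Unless stated otherwise, $\mathcal M=\mathcal W$.

### 4.2 Information in the Score

The analysis rests on the random distance

$$H^2(W,W')=\sum_i\sum_y\Big(\sqrt{M_i^W(y)}-\sqrt{M_i^{W'}(y)}\Big)^2.$$

Throughout, $N_k$ is evaluated at $W$. Proofs are given in the Supplement.

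**Lemma 1.** *For every true kernel $W\in\mathcal M$ and every admissible network, $H^2(W,\hat W)\le C\Lambda^2$ with probability at least $1-1/m$.*

The next two lemmas show that $H^2$ weights a change of order $k$ by $N_k$.

**Lemma 2.** *For all $W,W'\in\mathcal W$, $0\le k\le d$ and $t>0$,*

$$\Pr\{H^2(W,W')\le t\}\le\exp\big(t-\Lambda^{-C}N_k\|W_k-W_k'\|^2\big).$$

**Lemma 3.** *If $W,W'\in\mathcal W$ and $\|W-W'\|\le1/n$, then*

$$\mathbb EH^2(W,W')\lesssim\sum_{k=0}^dN_k\|W_k-W_k'\|^2.$$

### 4.3 Optimality of the Estimator

**Theorem 1.** *For every $W\in\mathcal M$ and every admissible network, with probability at least $1-3/m$,*

$$|\hat\tau-\tau|\lesssim N_d^{-1/2}\qquad\text{and}\qquad\|\hat W_k-W_k\|\lesssim(N_k^*)^{-1/2}\quad(0\le k\le d).$$

The simulations in [4] use a logistic outcome model that is additive in the neighbors. Such a restriction changes the rate substantially.

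**Corollary 1.1.** *Let $\mathcal M$ consist of the kernels in $\mathcal W$ with ${\rm logit}\,W(1\mid x)=\sum_{j=1}^d\psi(x_0,x_j)$ for some function $\psi$. If $W\in\mathcal M$, $I>0$ and $n\le\log m/\log(1/\epsilon)$, then $\chi_1>1$, and with probability at least $1-3/m$,*

$$|\hat\tau-\tau|\lesssim\chi_1^{-n/2}.$$

*In particular, $O(\log\log m)$ blocks suffice for consistency at any such fixed $W$.*

In the unrestricted model, Theorem 1 cannot be improved, even locally and with $P$ known.

**Theorem 2.** *Let $W$ take values in $[2\epsilon,1-2\epsilon]$. There is $W'\in\mathcal W$ with $\|W'-W\|\le1/n$ for which the following holds. Every estimator of the PAOE has error $\gtrsim(1+N_d)^{-1/2}$ with probability at least $1/3$, under one of $W,W'$ and some admissible network. The same holds for estimating $W_k$, with $N_k^*$ in place of $N_d$.*

To express this rate as a power of $m$, define

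$$\gamma(\alpha)=1+\min_\lambda\Big\{\alpha\log\mathbb E_W\prod_{S\subseteq[d]}\Big(\frac W{W_S}\Big)^{\lambda_S}-\sum_{S\subseteq[d]}\lambda_S(d-|S|)\Big\},\tag{3}$$

where $\lambda$ ranges over probability vectors indexed by the subsets of $[d]$. This is a finite-dimensional convex program.

**Corollary 2.1.** *Fix $P$, and fix $W$ as in Theorem 2 with $I>0$. The function $\gamma$ increases strictly from $1-d$ to $1$ on $[0,d/I]$ and equals $1$ afterwards. Its unique zero satisfies*

$$\frac{d-1}{\log\chi_d}\le\alpha_{\rm eff}\le\frac{d-1}I,$$

*with strict inequality on the right if $d\ge2$. Let $m\to\infty$ with $n/\log m\to\alpha\in(0,\infty)$.*

1. *If $\alpha>\alpha_{\rm eff}$, the local minimax error for the PAOE, in the sense of Theorems 1 and 2, is $m^{-\gamma(\alpha)/2+o(1)}$.*
2. *If $\alpha<\alpha_{\rm eff}$, every neighborhood of $W$ contains a fixed $W'$ such that no estimator of the PAOE is consistent under both kernels, uniformly over admissible networks.*

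With a known network the error is of order $(mn)^{-1/2}$. Ignorance of the network therefore costs a power of $m$ exactly when $\alpha<d/I$. For $d=1$, the quantity $(1-\gamma(\alpha))/\alpha$ has the form of the channel resolvability exponent of [3] at rate $1/\alpha$.

### 4.4 Comparison with Network Recovery

A network estimator lists at most $dm$ ordered pairs. Its *recall* is the fraction of the pairs $(i,j)$ with $j\in{\rm nb}(i)$ that it lists. The following benchmark adapts familiar support recovery arguments [14, 16].

**Proposition 1.** *Fix $P$ and $W$ with $I>0$, and let $n/\log m\to\alpha\in[0,\infty)$.*

1. *If $\alpha>d/I$, recall tending to one in probability is attainable on every admissible network.*
2. *If $\alpha<d/I$ and the sets ${\rm nb}(i)$ are independent and uniform, every estimator has expected recall tending to zero, even if $W$ and $P$ are known. Such a network is admissible with probability tending to one.*
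3. *On a uniformly random undirected $d$-regular network, every estimator has recall at most $2\alpha I/d+o_P(1)$.*

Since $\alpha_{\rm eff}<d/I$, the effect becomes estimable strictly before the network does.

A separation also holds for undirected networks. For $d=2$ and $\alpha_{\rm eff}<\alpha<1/I$, the PAOE is estimable while recall stays bounded away from one. In the logistic model, for every $d$, it is estimable while recall tends to zero.

## 5 A WORKED EXAMPLE

In the example of Section 2, $W/W_0$ equals $1.6$, $1$ and $0.4$ with probabilities $0.4$, $0.5$ and $0.1$. Hence $I\approx0.0964$ and $\chi_2=1.18$. Taking $\lambda_\emptyset=1$ in (3) gives $\gamma(\alpha)\le\alpha\log1.18-1$.

For the reverse inequality, use $Q\propto P_W\cdot W/W_0$ in formula (9) of the Supplement. We have $\mathbb E_Q\log(W_1/W_0)<0.111$ and $\mathbb E_Q\log(W/W_0)<0.224$. For $\alpha\le8.9$, the inner minimum in (9) is therefore attained at $S=\emptyset$, and $\gamma(\alpha)=\alpha\log1.18-1$. Thus $\alpha_{\rm eff}=1/\log1.18$.

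| $n/\log m$ | Optimal error for the PAOE | Optimal worst-case recall |
|---|---|---|
| below $6.04$ | does not vanish | tends to $0$ |
| $6.04$ to $20.75$ | $m^{-\gamma/2+o(1)}$, with $0<\gamma<1$ | tends to $0$ |
| above $20.75$ | $m^{-1/2+o(1)}$ | tends to $1$ |

Table 1: The three regimes in the example, with thresholds rounded.

## 6 CONCLUSION

We have determined how accurately an overall effect can be estimated from blocks that share an unknown homogeneous network. Averaging over neighborhoods attains the optimal exponent, including in a range where no selection procedure finds a positive fraction of the ties.

We have not optimized the powers of $\Lambda$, so our bounds are most informative when blocks are large and few. We have not treated contagion between outcomes. The exact threshold when ties are known to be reciprocal also remains open, and Theorem 1 shows that it is at most $\alpha_{\rm eff}$.

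---

# Supplementary Material

## NOTATION

Primes denote quantities computed from $W'$. Write $M_i=M_i^W$. Let $M_{k,i}$ be the analogous average of products of $W_k$ over $k$-sets of other units, and let $\bar M_i=\sum_{k=0}^dM_{k,i}$. Each $M_{k,i}$ is a probability mass function in $y$.

For a function $g$ of a record, $\int g$ denotes the sum over $y$ of its expectation over independent $x_0,\dots,x_d\sim P^n$. If $g$ depends only on $(y,x_0,x_S)$, then $\mathbb E_Wg=\int w_Sg$.

Let $E_j$ average over $x_j$, and put $E_S=\prod_{j\in S}E_j$ and $\Pi_S=\prod_{j\in S}(1-E_j)$. Then $E_jw_S=w_{S\setminus j}$. With $f_S=w_S-w_S'$, we obtain the Hoeffding decomposition

$$f_S=\sum_{T\subseteq S}\Pi_Tf_T.\tag{4}$$

Suppose $g$ has $r$ arguments and is centered in each. Its values at two tuples of distinct units are uncorrelated unless the tuples contain the same units. Summing over the ordered $r$-tuples from at most $m$ units therefore gives

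$$\mathbb E\Big(\sum_Jg(X_J)\Big)^2\le r!\,m^r\,\mathbb Eg^2.\tag{5}$$

## COMPARING THE MIXTURES

The lower bound needs to know that $M_i$ is rarely much smaller than $\bar M_i$. The symmetry of $W$ in the neighbors is essential here.

**Lemma 4.** *There is a constant $C_0$ such that*

$$\mathbb E\sum_yM_i(y)\,\mathbf 1\{\bar M_i(y)>\Lambda^{C_0}M_i(y)\}\lesssim N_d/m.$$

*Proof.* Since $\mathbb E_W[v_{[d]}/u_{[d]}]=(m+1)^d$, Jensen's inequality gives $N_d/m\ge(m+1)^{-d}$. Let $q=\lceil C_1\Lambda\rceil$ with $C_1$ large. If $m\le8dq$, then $N_d/m\gtrsim1$ and there is nothing to prove. Assume $m>8dq$.

Fix $y$ and $X_i=x_0$. For a set $J$ of at most $d$ other units, let

$$u(J)=m^{-|J|}\prod_bW_{|J|}(y^b\mid x_0^b,X_J^b),\qquad u^*=\max_Ju(J).$$

Then $\bar M_i\le C\sum_Ju(J)$ and $M_i\ge\sum_{|J|=d}u(J)$.

*Step 1: the sum is comparable to its largest term.* We use a moment argument as in [9]. Let $Z_t$ be the sum of $u(J)$ over those $J$ all of whose subsets $J'$ satisfy $u(J')\le t$.

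For a fixed set $B$ of units, $\mathbb E[u(J)\mid X_B]=m^{-|J\setminus B|}u(J\cap B)$. Grouping the terms by $J\cap B$ gives

$$\mathbb E[Z_t\mid X_B]\le e(|B|+1)^dt.$$

Expand all but one factor of $Z_t^q$, condition on the units that appear, and iterate. This yields $\mathbb EZ_t^q\le(e(qd)^dt)^q$. Hence $Z_t\le e^2(qd)^dt$ except with probability $e^{-q}$.

We have $u^*\in[\epsilon^n,1]$, and $Z_t=\sum_Ju(J)$ whenever $t\ge u^*$. A union bound over dyadic $t$ gives $\bar M_i\lesssim u^*$, except with probability $Cne^{-q}$.

*Step 2: completing a partial neighborhood.* Fix $(y,x_0,x_S)$ and put $r=d-|S|$. Let $\rho$ be the conditional law of the remaining $r$ coordinates of a record. Its density relative to $P^{nr}$ is $w_{[d]}/w_S$. Put $\ell(T)=\mathbb E_\rho\log u_T$. We need three facts.

First, for $T\supseteq S$ we may write $\ell(T)=\ell(S)+\varphi(|T\setminus S|)$, where $\varphi$ is convex and $\varphi(0)=0$. Indeed, $\varphi(t)$ is a linear function of $t$ minus the entropy of $t$ coordinates under $\rho$. That entropy is concave in $t$ because $\rho$ is exchangeable.

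Second, for every $T\subseteq[d]$,

$$\ell(T\cup S)-\ell(T)-\log\frac{u_S}{u_{S\cap T}}=\mathbb E_\rho\log\frac{w_{T\cup S}/w_S}{w_T/w_{S\cap T}}\ge0.\tag{6}$$

The expectation is a relative entropy between two laws of $x_{T\setminus S}$.

Third, there is a set $\mathcal T$ of completions with $\theta:=\rho(\mathcal T)\ge(n+1)^{-C}$, on which $|\log u_T-\ell(T)|\le C$ for all $T$. To construct it, group the blocks by the value of $(y^b,x_0^b,x_S^b)$. Within each group, the counts of the possible completions are multinomial. Let $\mathcal T$ fix each count vector at a mode. There are at most $(n+1)^C$ count vectors, a multinomial mode is within $C$ of the mean, and $\log u_T$ is affine in the counts with bounded slopes.

Let $\beta=C_2\log\Lambda$, with $C_2$ chosen in Step 4. Call $(y,x_0,x_S)$ *diffuse* if $\varphi(r)\le-\beta$. Call it *exposed* if it is not diffuse and $u_S\ge u_T$ for all $T\subseteq S$. Apply the same words to a set $J$ through $(y,x_0,X_J)$.

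*Step 3: exposed sets have little mass.* In the exposed case, (6) and convexity give, for every $T$,

$$\ell(T)\le\ell(T\cup S)\le\ell(S)+\max\{0,\varphi(r)\}\le\ell([d])+\beta.$$

Thus $u_{[d]}/v_{[d]}\gtrsim1$ on $\mathcal T$, and so $\mathbb E_\rho[u_{[d]}/v_{[d]}]\gtrsim1$. By (1), the probability under $P_W^n$ that $(y,x_0,x_S)$ is exposed is $\lesssim N_d/m$. There are at most $m^s$ sets of size $s$, so

$$\mathbb E\sum_y\sum_{J\text{ exposed}}u(J)\lesssim N_d/m.\tag{7}$$

*Step 4: diffuse sets contribute to $M_i$.* Condition on $X_J$ for a diffuse $J$. Then $r\ge1$, and convexity gives $\varphi(t)\le-\beta/d$ for $1\le t\le r$.

Choose $q$ disjoint groups of $m'\ge m/(2q)$ units outside $J\cup\{i\}$. In one group, let $U$ be the average of $g=(w_{[d]}/w_S)\mathbf 1_{\mathcal T}$ over ordered $r$-tuples of distinct units. Its mean is $\theta$.

The conditional mean of $g$ given $t\ge1$ of its coordinates vanishes unless they extend to a member of $\mathcal T$. If they do, it is at most $Cm^te^{\varphi(t)}$. At most a fraction $C(m')^{-t}$ of pairs of tuples share $t$ units. Therefore

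$$\operatorname{Var}U\le C\theta q^de^{-\beta/d}\le\theta^2/8$$

for $C_2$ large. Each group independently has $U\ge\theta/2$ with probability at least $1/2$. Except with probability $2^{-q}$, some group does, and then

$$M_i\ge\binom{m'}r m^{-r}u(J)\,\theta/2\gtrsim u(J).$$

*Step 5: conclusion.* Steps 1 and 4 hold simultaneously for all $J$, except with probability

$$Cne^{-q}+Cm^d2^{-q}\le2^{-n}(m+1)^{-d}.$$

Since $M_i(y)\le1$, these failures contribute at most $N_d/m$ after summing over $y$.

Otherwise take $J$ with $u(J)=u^*$. If $J$ is diffuse, then $\bar M_i\lesssim u^*\lesssim M_i$, which determines $C_0$. If it is not, it is exposed, and $M_i\le\bar M_i\lesssim u(J)$. The total contribution of this last case is bounded by (7). ∎

## PROOFS

### Proof of Lemma 1

We adapt the Hellinger argument for maximum likelihood [18], using the following inequality [2, Proposition 1 and Section 4.2.2]. Let $\sigma$ be a uniform permutation of $[m]$, and let each $g_i(\sigma)\ge0$ depend only on the restriction of $\sigma$ to a set $B_i$. If every pair of points meets $B_i$ for at most $K$ indices $i$, then

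$$\mathbb E\prod_ig_i^{1/K}\le\prod_i(\mathbb Eg_i)^{1/K}.$$

We take $B_i=\{i\}\cup{\rm nb}(i)$ and $K=2(1+\log m)$.

Generate $X_i=\xi_{\sigma(i)}$ from iid $\xi_1,\dots,\xi_m\sim P^n$ and an independent $\sigma$, and condition on $\xi$. The value of $H^2(W,W')$ does not depend on $\sigma$. Let

$$g_i(\sigma)=\mathbb E\big[\sqrt{M_i'(Y_i)/M_i(Y_i)}\ \big|\ \sigma\big].$$

The functions $M_i$ and $M_i'$ depend on $\sigma$ only through $\sigma(i)$, so $g_i$ depends only on $\sigma|_{B_i}$. Given $\sigma(i)$, the image of ${\rm nb}(i)$ is a uniform $d$-set, so $Y_i$ has law $M_i$. Averaging over $\sigma(i)$ gives $\mathbb Eg_i=1-H^2/(2m)$.

Conditional independence of the outcomes and Jensen's inequality now give

$$\mathbb E\prod_i\Big(\frac{M_i'(Y_i)}{M_i(Y_i)}\Big)^{1/(2K)}\le\mathbb E\prod_ig_i^{1/K}\le e^{-H^2/(2K)}.$$

The net point nearest to $W$ has score at least $e^{-1/\epsilon}$ times that of $W$. By Markov's inequality, a given $W'$ is therefore selected with probability at most $\exp\{(1/\epsilon-H^2)/(2K)\}$. Summing over those $W'\in\Gamma$ with $H^2>C\Lambda^2$ proves the lemma. ∎

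### Proof of Lemma 2

Put $D_i=M_i-M_i'$, $B_i=\bar M_i+\bar M_i'$, and

$$F=\sum_iF_i,\qquad F_i=\sum_yD_i^2/B_i.$$

Then $F\le2H^2$. We bound the mean of $F$ from below and then bound its lower tail. Write

$$\tilde v_S=v_S+v_S',\qquad\Delta_S=m^{1-|S|}\int f_S^2/\tilde v_S.$$

*Step 1: $\mathbb EF\ge c\Delta_S$ for every $S$.* Let $s=|S|$, and set

$$g_0=\Pi_Sf_S/\tilde v_S,\qquad g=\Pi_Sg_0,\qquad\kappa=\int g_0^2\tilde v_S.$$

Since $E_j\tilde v_S\le2\tilde v_S$, Jensen's inequality shows that $E_j$ has norm at most $\sqrt2$ on $L^2(\tilde v_S)$. Hence $\int g^2\tilde v_S\le C\kappa$.

Let $h(y)=\sum_Jg(y,X_i,X_J)$, summed over ordered $s$-tuples of distinct units other than $i$. The function $g$ is centered in each neighbor argument. Thus $J$ correlates with a term of $D_i$ only if it lies within that term's $d$-set, and

$$\mathbb E\sum_yhD_i=\frac{d!}{(d-s)!}\int gf_S=\frac{d!}{(d-s)!}\,\kappa.$$

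Next fix a term of some $M_{l,i}$, indexed by a set $J'$, and condition on $X_i$ and $X_{J'}$. Split $h$ according to which positions $T\subseteq S$ are occupied by which members of $J'$. There are at most $C$ pieces. By (5), each has conditional second moment at most $Cm^{s-|T|}E_{S\setminus T}g^2$. Integrating against the chosen term, and treating $W'$ in the same way, gives

$$\mathbb E\sum_yh^2B_i\le C\sum_{T\subseteq S}m^{s-|T|}\int g^2(w_T+w_T')\le Cm^s\kappa.$$

By Cauchy–Schwarz, $\mathbb EF_i\ge cm^{-s}\kappa$. Thus

$$\mathbb EF\ge cm^{1-|S|}\int(\Pi_Sf_S)^2/\tilde v_S$$

for every $S$. The claim follows from (4), because $m^{|T|}\tilde v_T\le m^{|S|}\tilde v_S$ for $T\subseteq S$.

*Step 2: $\max_S\Delta_S\gtrsim N_k\delta^2$, where $\delta=\|W_k-W_k'\|$.* Partition the sequences $(y,x_0,\dots,x_k)$ into classes by their empirical distribution over blocks. There are at most $(n+1)^C$ classes, and $u_T,u_T'$ are constant on each class for $T\subseteq[k]$. Some class $\mathcal C$ therefore satisfies

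$$m\,P_W^n(\mathcal C)\,u_{[k]}/v_{[k]}\gtrsim N_k.\tag{8}$$

Changing the entry in one block multiplies the class probability by at least $c/n$, and each $u_T$ by a factor between $c$ and $C$. It therefore preserves (8).

The one-block function $\log(W_k'/W_k)$ takes a nonnegative value, a nonpositive value, and a value of modulus at least $\delta$. Its maximum and minimum thus differ by at least $\delta$. Replacing one entry by a maximizer or a minimizer, we may assume that $|\log(w_{[k]}'/w_{[k]})|\ge\delta/2$ on $\mathcal C$. Then $|f_{[k]}|\ge\delta w_{[k]}/4$ there.

Let $T\subseteq[k]$ maximize $u_T'$ on $\mathcal C$. If $u_T'\le2v_{[k]}$, then $\tilde v_{[k]}\le Cv_{[k]}$ on $\mathcal C$, and (8) gives $\Delta_{[k]}\gtrsim N_k\delta^2$.

Otherwise $\mathcal C$ lies in the event $\mathcal E=\{u_T'\ge2u_T,\ \tilde v_T\le Cu_T'\}$. This event depends only on $(y,x_0,x_T)$, so

$$\Delta_T\ge cm\int_{\mathcal E}w_T'\ge cm\int_{\mathcal E}w_T\ge cm\,P_W^n(\mathcal C)\gtrsim N_k.$$

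Since $\delta\le1$, the claim holds in both cases.

*Step 3: the lower tail.* Let a superscript $(j)$ indicate that $X_j$ has been resampled. For $i\ne j$, let $B_{ij}$ be the part of $B_i$ coming from sets that contain $j$, and put $G_{ij}=B_{ij}+B_{ij}^{(j)}$. Resampling changes both $D_i$ and $B_i$ by at most $G_{ij}$. Also,

$$\sum_{i\ne j}\sum_yG_{ij}=2d(d+1),\qquad F_j\le2.$$

Put $R_i=D_i/B_i\in[-1,1]$. The inequality $D^2/B\ge2RD-R^2B$, applied to the resampled terms with $R=R_i$, gives

$$F-F^{(j)}\le F_j+3\sum_{i\ne j}\sum_y|R_i|G_{ij}\le C.$$

By Cauchy–Schwarz,

$$(F-F^{(j)})_+^2\le CF_j+C\sum_{i\ne j}\sum_yR_i^2G_{ij}.$$

Now $\sum_jB_{ij}\le dB_i$, and

$$\sum_j\mathbb E[B_{ij}^{(j)}\mid X]=\sum_{l=1}^dl\,(M_{l-1,i}+M_{l-1,i}')\le dB_i.$$

Consequently $\sum_j\mathbb E[(F-F^{(j)})_+^2\mid X]\le CF$.

We finish by the entropy method, as in [13]. For a bounded function $G$ of independent variables, [5, Theorem 6.15] states that

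$$\operatorname{Ent}(e^G)\le\sum_j\mathbb E\big[e^G\zeta_j(e^{\zeta_j}-1)\big],\qquad\zeta_j=(G^{(j)}-G)_+.$$

Take $G=-\lambda F$ with $0<\lambda\le\lambda_0$, where $\lambda_0\le1/2$ is a small constant. Then $\operatorname{Ent}(e^{-\lambda F})\le C\lambda^2\,\mathbb E[Fe^{-\lambda F}]$.

For $\Psi(\lambda)=\log\mathbb Ee^{-\lambda F}$, this reads $(\Psi/\lambda)'\le-C\Psi'$. Integration gives $\Psi(\lambda_0)\le-\lambda_0\mathbb EF/(1+C\lambda_0)$. Hence

$$\Pr(H^2\le t)\le\Pr(F\le2t)\le e^{t-c\,\mathbb EF}.$$

Steps 1 and 2 complete the proof. ∎

### Proof of Lemma 3

Let $\delta_k=\|W_k-W_k'\|\le1/n$. Then $|f_{[k]}|\le Cn\delta_kw_{[k]}$, and so $|M_i-M_i'|\le Cn\delta_dM_i$. Use $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$ and split according to the event in Lemma 4. This gives

$$\mathbb EH^2\lesssim m\,\mathbb E\sum_y\frac{(M_i-M_i')^2}{\bar M_i}+N_d\delta_d^2.$$

Let $U(g)$ be the average of $g$ over ordered tuples of distinct units other than $i$, with $x_0=X_i$. By (4),

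$$M_i-M_i'=\sum_k\binom dkU(\Pi_{[k]}f_{[k]}).$$

Fix $k$. We split the kernel over subsets of its coordinates, in the spirit of the U-statistic inequalities of [7]. Write $f_{[k]}=\sum_{S\subseteq[k]}g_S$, where $g_S=f_{[k]}u_S/v_{[k]}$. Expanding $\Pi_S$ gives

$$\Pi_{[k]}g_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}g_{S,T},\qquad g_{S,T}=E_{S\setminus T}\Pi_{[k]\setminus S}\,g_S.$$

The function $g_{S,T}$ does not depend on $x_{S\setminus T}$ and is centered in each coordinate of $[k]\setminus S$.

For a tuple $J$ occupying the positions $T$, let $G(J)$ be the average of $g_{S,T}$ over the remaining positions. Cauchy–Schwarz gives

$$\frac{U(g_{S,T})^2}{\bar M_i}\le\frac{(\operatorname{avg}_JG(J))^2}{\operatorname{avg}_Jw_T(X_J)}\le\operatorname{avg}_J\frac{G(J)^2}{w_T(X_J)}.$$

Apply (5) conditionally on $X_i$ and $X_J$. Then

$$\mathbb E\sum_y\frac{U(g_{S,T})^2}{\bar M_i}\le Cm^{|S|-k}\int\frac{g_{S,T}^2}{w_T}\le Cm^{|S|-k}\int\frac{g_S^2}{w_S}\le Cm^{-k}\int\frac{f_{[k]}^2}{v_{[k]}}.$$

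The middle inequality uses Cauchy–Schwarz with $E_{S\setminus T}w_S=w_T$, and the fact that $\Pi_{[k]\setminus S}$ is an orthogonal projection for fixed $(y,x_0,x_S)$. The last uses $u_S\le v_{[k]}$.

The final expression is at most $Cn^2\delta_k^2N_k/m$. Summing over the boundedly many $k,S,T$ proves the lemma. ∎

### Proof of Theorem 1

Let $t=C\Lambda^2$ be the bound in Lemma 1. Apply Lemma 2 with a union bound over $k$ and $\Gamma$, noting that $\log|\Gamma|\le C\Lambda$. With probability at least $1-1/m$, every $W'\in\Gamma$ with $H^2(W,W')\le t$ satisfies $N_k\|W_k'-W_k\|^2\lesssim1$ for all $k$. By Lemma 1 this applies to $\hat W$, except with further probability $1/m$.

Averaging does not increase the supremum norm, so $N_k$ may be replaced by $N_k^*$.

Finally, $\tau$ is Lipschitz in $W$ and in the law of $L$. By Hoeffding's inequality, the empirical law of $L$ has error $\lesssim m^{-1/2}\le N_d^{-1/2}$, except with probability $1/m$. ∎

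### Proof of Corollary 1.1

For $W,W'\in\mathcal M$, write the difference of their logits as $\eta=\sum_j\psi(x_0,x_j)$. Setting $x_1=\dots=x_d$ shows that $d\|\psi\|\le\|\eta\|$. The difference $(W-W')(1\mid x)$ has the sign of $\eta(x)$, and its modulus lies between $c|\eta(x)|$ and $|\eta(x)|$. Hence

$$c\|\eta\|^2\le\mathbb E\big[\eta\,(W-W')(1\mid\cdot)\big]=d\,\mathbb E\big[\psi\,(W_1-W_1')(1\mid\cdot)\big]\le\|\eta\|\,\|W_1-W_1'\|.$$

Thus $\|W-W'\|\le C\|W_1-W_1'\|$. The bound on $\hat\tau$ follows from Theorem 1 with $k=1$, the Lipschitz property of $\tau$, and (2).

Taking $W'=W_0\in\mathcal M$ shows that $I>0$ implies $W_1\ne W_0$. Therefore $\chi_1>1$. ∎

### Proof of Theorem 2

Draw the sets ${\rm nb}(i)$ independently and uniformly. The probability that some unit lies in at least $K$ of them is at most $md^K/K!$. The network is therefore admissible with probability $1-o(1)$.

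Let $\mathbf P_W$ be the resulting law of the data. Given $X$, the $Y_i$ are independent with laws $M_i$. Squared Hellinger distance is subadditive over products, so

$${\rm TV}(\mathbf P_W,\mathbf P_{W'})^2\le\mathbb EH^2(W,W').$$

Let $p=P(A=1)$. Exchanging the two policies if necessary, assume $|\pi_1-p|\ge|\pi_1-\pi_2|/2$. Writing $a_j$ for the treatment in $x_j$, define

$$W^t(1\mid x)=W(1\mid x)+t(a_0-\pi_2)\binom dk^{-1}\sum_{|S|=k}\ \prod_{j\in S}(a_j-p).$$

For $0\le t\le\epsilon$, this kernel lies in $\mathcal W$ and is within $t$ of $W$. It satisfies $W_l^t=W_l$ for $l<k$, and $\|W_k^t-W_k\|\ge ct$. For $k=d$, it changes the PAOE by $t(\pi_1-\pi_2)(\pi_1-p)^d$, which has modulus at least $ct$.

For $t\le\min(\epsilon,1/n)$, Lemma 3 gives ${\rm TV}(\mathbf P_W,\mathbf P_{W^t})^2\lesssim t^2N_k^*$. Choose $t=\Lambda^{-C}(1+N_k^*)^{-1/2}$ with $C$ large enough that the total variation is at most $1/10$. Any estimator then has error at least $ct/2$ with probability at least $0.45$ under one of the two laws. After discarding the inadmissible networks, some admissible network has error probability at least $1/3$. ∎

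### Proof of Corollary 2.1

The ratio $u_{[d]}/v_{[d]}$ is within a factor $2^d$ of $\min_Su_{[d]}/u_S$. Records with empirical distribution $Q$ have total probability $e^{-n{\rm KL}(Q\|P_W)}$, up to a factor $(n+1)^C$. Hence $\log N_d/\log m$ converges to

$$\max_Q\Big\{1-\alpha\,{\rm KL}(Q\|P_W)+\min_S\Big(\alpha\,\mathbb E_Q\log\frac W{W_S}-d+|S|\Big)\Big\}.\tag{9}$$

The objective is jointly continuous in $(Q,W)$ on a compact set. The convergence is therefore uniform in $W\in\mathcal W$, and the limit is continuous in $W$.

Replace the minimum over $S$ by a minimum over mixtures $\lambda$. The objective is concave in $Q$ and linear in $\lambda$, so the two optimizations may be exchanged. The identity $\max_Q\{\mathbb E_Qg-{\rm KL}(Q\|P_W)\}=\log\mathbb E_We^g$ then shows that (9) equals $\gamma(\alpha)$.

The sequence $I_k$ is convex with $I_0=0$, by the entropy argument in Step 2 of Lemma 4. Thus $I_k\le kI/d$. By Jensen's inequality, the expression in braces in (3) is at least

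$$(\alpha I/d-1)\sum_S\lambda_S(d-|S|).\tag{10}$$

Taking $\lambda_{[d]}=1$ shows that $\gamma\le1$. Together these give

$$1-(d-\alpha I)_+\le\gamma(\alpha)\le1.$$

If $\alpha<d/I$, take $\lambda_\emptyset=s$ and $\lambda_{[d]}=1-s$. Then $\gamma(\alpha)\le1+s(\alpha I-d)+O(s^2)<1$ for small $s>0$. Since $\gamma$ is concave with $\gamma(0)=1-d$, it increases strictly on $[0,d/I]$. It has a unique zero, which is at most $(d-1)/I$.

Taking $\lambda_\emptyset=1$ gives $\gamma(\alpha)\le1-d+\alpha\log\chi_d$, which yields the lower bound on $\alpha_{\rm eff}$.

For strictness, let $d\ge2$ and $\alpha=(d-1)/I$. Then (10) exceeds $-1$ unless $\lambda_\emptyset=1$. In that remaining case Jensen's inequality is strict, because $W/W_0$ is not constant. The minimum in (3) is attained, so $\gamma(\alpha)>0$.

Part 1 now follows from Theorems 1 and 2, since $\Lambda^C=m^{o(1)}$.

For part 2, use the path $W^t$ with $k=d$. By continuity and uniform convergence, there are $t_0,\eta>0$ such that $N_d(W^s)\le m^{-\eta}$ for all $s\le t_0$ and all large $m$. Fix $0<t\le t_0$, divide $[0,t]$ into $n$ equal steps, and apply Lemma 3 to each. This gives

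$${\rm TV}(\mathbf P_W,\mathbf P_{W^t})\lesssim m^{-\eta/2},$$

which tends to zero. The two values of the PAOE differ by a fixed amount, so no estimator is consistent under both. ∎

### Proof of Proposition 1

Use $u(\cdot)$ from Lemma 4, evaluated at $y=Y_i$, and let $J={\rm nb}(i)$. Condition on $J,X_i,X_J,Y_i$. For $S\subseteq J$, the sum of $u(J')$ over $d$-sets with $J'\cap J=S$ has conditional mean at most $u(S)$. Moreover,

$$\log\{u(S)/u(\emptyset)\}=nI_{|S|}-|S|\log m+O_P(\sqrt n).$$

*Part 1.* If $\alpha>d/I$, the bound $I_k\le kI/d$ gives $u(S)/u(J)\to0$ in probability for each $S\subsetneq J$. By Markov's inequality, $\sum_{J'\ne J}u(J')/u(J)\to0$ in probability, where the sum is over $d$-sets.

Theorem 1 and (9) give $n\|\hat W-W\|\to0$ in probability. The $d$-set of largest likelihood under $\hat W$ is therefore $J$ with probability tending to one, uniformly in $i$.

*Part 2.* If $\alpha<d/I$, then $u(S)/u(\emptyset)\to0$ in probability for each nonempty $S\subseteq J$. The posterior of ${\rm nb}(i)$ is proportional to $u(J')$, with normalizing constant at least $cM_i(Y_i)$. Since $Y_i$ has law $M_i$ given $X$,

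$$\Pr\{M_i(Y_i)\le\eta\,u(\emptyset)\}\le\eta\qquad\text{for all }\eta>0.$$

A posterior draw $J'$ therefore meets $J$ with probability tending to zero.

Let $p_{ij}$ be the posterior probability that $j\in{\rm nb}(i)$. Then $\mathbb E\sum_jp_{ij}^2=\mathbb E|J\cap J'|\to0$. By Cauchy–Schwarz, any list of at most $dm$ pairs contains, in expectation, at most $(dm\,\mathbb E\sum_{i,j}p_{ij}^2)^{1/2}=o(m)$ true pairs. Admissibility was checked in the proof of Theorem 2.

*Part 3.* Compare with the law in which outcomes follow $W_0$, so that the data are independent of the graph. Under the true law, the log-likelihood ratio has mean $mnI$ and variance $O(mn)$.

For fixed $d$, the configuration model is simple with probability bounded below, and conditional on being simple it is uniform [19]. A given set of $h$ edges therefore lies in the random graph with probability at most

$$\frac{Cd^{2h}}{(dm-1)(dm-3)\cdots(dm-2h+1)}\le C^mm^{-h}.$$

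The list has at most $2^{dm}$ subsets. Under the comparison law, it thus contains $h$ true edges with probability at most $C^mm^{-h}$.

Take $h=\lceil(\alpha I+\eta)m\rceil$ for fixed $\eta>0$. By a change of measure, the probability under the true law is at most

$$o(1)+C^m\,m^{(\alpha I+\eta/2)m-h}=o(1).$$

Each edge accounts for at most two ordered pairs, which gives the stated bound on recall. ∎
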